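# The price of not knowing how an expert breaks ties: Policy query bounds for active learning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in an unknown POMDP can avoid risky decisions by asking an expert for the correct action. We ask how many such policy queries it needs so that each action in one long episode is near-optimal with probability 1−δ, when the model is drawn uniformly from N candidates. If the agent knows how the expert chooses among equally good actions, (ln N)/δ queries suffice in expectation. We show that if the guarantee must hold however ties are broken, the worst-case number is Θ(N) for δ ≤ 1/60, even though the expert is exactly optimal. With a loss tolerance of order 1/log N, the hard POMDPs have only polylog(N) states. When there are two actions, only the rewards are unknown, and actions affect neither states nor observations, the number of queries is characterized, for fixed δ, by the density of ordered Ruzsa–Szemerédi graphs. Finally, for fixed tolerance, confidence and number of actions, attaching random bonuses to the question restores O(log N) queries if the expert's error is at most a small multiple of (log N)^{−1/2}. This error threshold is optimal up to a factor of log log N.

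*Keywords:* Partially observable Markov decision process; Active learning; Query complexity

## 1. Introduction

An agent that works with a person rarely knows its environment exactly, and often never sees its rewards. Doshi-Velez, Pineau and Roy [1] address this with a prior over POMDP models and with *policy queries*: when every action looks risky, the agent asks an expert what to do. They aim for two guarantees. Each action should be near-optimal with high probability, and the number of queries should be bounded. For a set of N models, their bound [1, Theorem 6.5] rests on counting, since every query eliminates a model.

Counting seems wasteful. A Bayesian agent should discard a fraction of its posterior with each answer, and so need about log N answers. However, updating a posterior requires knowing what the expert would say in each model. Optimality does not determine this, because several actions may be equally good. Moreover, in [1] the agent predicts the answers with an approximate solver, which can resolve near-ties differently from the expert.

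In this work we show that this detail changes the number of queries exponentially.

1. **The counting bound cannot be improved by more than a constant factor** if the agent must be safe with every optimal expert (Theorem 5.1). The same holds when there are no ties but the agent knows the action values only up to an arbitrarily small error (Corollary 5.2).
2. **It can be improved to o(N) in a restricted class:** two actions, unknown rewards, and known dynamics that the actions do not affect. Here the query problem is equivalent to an extremal problem about induced matchings (Theorem 5.3).
3. **A flat prior does not help.** With independent ±1 rewards and known dynamics, an expert with error w can force exp(Ω(w/ξ²)) queries at loss tolerance ξ (Theorem 5.5).
4. **A different question does help.** If the agent may ask which action is best once random bonuses are added, O(log N) queries suffice for a sufficiently accurate expert. We determine the required dependence of the accuracy on N up to a factor of log log N (Theorems 5.6 and 5.7).

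The lower bounds apply to all agents, including randomized and computationally unbounded ones, and to every discount factor.

## 2. The POMDP model

Let M be a set of N ≥ 2 POMDPs with common finite sets S, A and O of states, actions and observations, and a common discount factor γ ∈ [0,1). A model specifies an initial distribution, transition and observation probabilities, and rewards in [−1,1]. The agent knows M. The true model m is drawn uniformly from M, and the agent acts in it for a single episode of unlimited length. Rewards are never observed.

A history h is a sequence of actions and observations. Let Q\*ₘ(h,a) be the optimal value of action a at the belief that model m assigns to h. The *loss* of a is

$$\ell_m(h,a)=\max_b Q^*_m(h,b)-Q^*_m(h,a).$$

We call M *uncontrolled* if A = {0,1}, the models differ only in their rewards, and neither transitions nor observations depend on the action. In that case the loss is a difference of expected immediate rewards, and it depends on h only through the observations.

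## 3. Policy queries

An *expert* is a function e(m,h) ∈ A, that is, one policy for each model. It is *w-accurate* if ℓₘ(h,e(m,h)) ≤ w always, and *optimal* if it is 0-accurate. Before each action, the agent may make a policy query, which returns e(m,h) for the current history.

**Definition 3.1.** An agent is *(ξ,δ)-safe* with an expert if, for every step t,

$$\Pr[\ell_m(h_t,a_t)>\xi]\le\delta .$$

The probability is over the model, the observations and the agent's random choices. The agent is *(ξ,δ,w)-robust* if it is (ξ,δ)-safe with every w-accurate expert.

This is a weak form of the per-step guarantee in [1, Section 6.1]. It averages over the prior and the history, and it allows a separate failure probability at each step. By Markov's inequality, it holds whenever the expected loss at each step is at most ξδ.

Two standard arguments give the baselines.

**Lemma 3.2.** *Let w ≤ ξ.*

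*(a) For each w-accurate expert, some agent is (ξ,δ)-safe with that expert and makes at most (ln N)/δ queries in expectation.*

*(b) Some (ξ,0,w)-robust agent makes at most N−1 queries.*

**Proof.** (a) Maintain the posterior. If some action has posterior probability at most δ of losing more than ξ, take it. Otherwise query and follow the answer. At a query, every answer has conditional probability below 1−δ, so the answer has conditional entropy at least δ. Given the past, the answer is a function of m. By the chain rule, the expected sum of these entropies is at most ln N.

(b) Keep the models under which the observations are possible and no answer has lost more than ξ. If some action loses at most ξ in all of them, take it. Otherwise query and follow the answer. This removes at least one model and never removes the true one. □

We also consider two richer questions.

- In a *bonus query*, the agent supplies a vector β ∈ ℝ^A. A w-accurate expert returns an action that maximizes β(a) − ℓₘ(h,a) to within w. Its choice may be any function of (m,h,β). The bonuses are hypothetical and apply only to the current step.
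- In a *gap query*, defined for two actions, a w-accurate expert returns a number within w of Q\*ₘ(h,1) − Q\*ₘ(h,0).

A policy query is a bonus query with β = 0. From a w-accurate gap ĝ one obtains a w-accurate answer to any bonus query, by choosing action 1 exactly when ĝ + β(1) > β(0). Lower bounds for gap queries therefore apply to all three kinds.

## 4. Solution approach

We describe two agents that do not need to know the expert. Both are analyzed in Section 5.

### 4.1. Querying by matchings

Suppose M is uncontrolled. At step t, define the disjoint sets

$$X_t=\{m:\ell_m(h_t,1)>\xi\},\qquad Y_t=\{m:\ell_m(h_t,0)>\xi\}.$$

Models in X_t need action 0, and models in Y_t need action 1. The agent keeps a bipartite graph G ⊆ M × M, initially complete, of pairs that no query has separated. It also keeps the set F of models under which no answer has lost more than ξ. At step t it proceeds as follows.

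- If G ∩ (X_t × Y_t) contains a matching of size ⌈δN⌉, it queries, follows the answer, and deletes X_t × Y_t from G.
- Otherwise it chooses a minimum vertex cover Z_t ⊆ X_t ∪ Y_t of G ∩ (X_t × Y_t), by a fixed rule. It plays 1 if F ∖ Z_t meets Y_t, and 0 if not.

### 4.2. Querying with random bonuses

Now let M be arbitrary. Put

$$\alpha=\frac{\delta}{3},\qquad \tau=\frac{\xi}{\ln(4|A|/\alpha)},\qquad K=\Big\lceil \frac{4\ln N}{\alpha^2}\Big\rceil .$$

For each query, the agent draws independent Gumbel bonuses of scale τ. By the Gumbel-max identity, an optimal expert then answers with distribution

$$\pi_m(a\mid h)\ \propto\ \exp(-\ell_m(h,a)/\tau).$$

The agent discards the bonuses and updates its posterior as if the answer had been drawn from πₘ.

If some action has posterior probability at most α of losing more than ξ, the agent takes it. Otherwise it queries and follows the answer, unless it has already made K queries, in which case it takes a fixed action.

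## 5. Performance and policy query bounds

### 5.1. The counting bound is tight

**Theorem 5.1.** *Let N = 3n, δ ≤ 1/60, and k ∈ {1, 2⌈log₂N⌉}. There is a set of N POMDPs with two actions and one observation for which the following holds. If ξ < 1/k, every (ξ,δ,0)-robust agent makes at least N/18 policy queries in expectation, whichever optimal expert it faces. The number of states is O(N²) for k = 1 and O(log⁵N) for k = 2⌈log₂N⌉.*

With Lemma 3.2(b), the first choice of k gives Θ(N) queries for every fixed ξ < 1. The second gives exp(Ω(|S|^{1/5})) queries. By contrast, |S| queries suffice when the state is observed, since the agent can ask once per state.

The construction has two kinds of model. A *clock* makes the agent spell out consecutive integers with its actions. A *listener* is indifferent to everything until its own number is spelled, and then demands a particular action. An optimal expert can make a listener look like any clock until that moment.

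**Proof.**

*The code.* If k = 1, let p₁ = 2n. Otherwise let p₁,…,p_k be the first k primes. In both cases, a positive integer below 2n is divisible by at most k/2 of the p_j.

Let L be the least power of two with L ≥ max p_j. Let φ(0),…,φ(L−1) ∈ {0,1}^L be the Hadamard codewords, any two of which differ in L/2 positions. For an integer z, define the concatenation

$$c(z)=\varphi(z\bmod p_1)\cdots\varphi(z\bmod p_k),$$

of length W = kL. For distinct z, z′ ∈ {0,…,2n−1}, the words c(z) and c(z′) differ in at least W/4 positions. A word *spells* z ∈ {0,…,2n−1} if it differs from c(z) in fewer than W/8 positions. Each word spells at most one number.

*The models.* Time is divided into rounds i = 0,1,2,…. A round has W writing steps, whose actions form its word, followed by one test step.

For 0 ≤ u < n, the clock C_u draws a hidden index j uniformly from {1,…,k} at the start. Its state records j, the position in the round, and a residue x. The residue starts at u mod p_j and increases by one modulo p_j after each round. During the j-th block of L writing steps, an action that differs from the corresponding bit of φ(x) has reward −1. At the test step, action 1 has reward −1. All other rewards are zero.

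The clock's transitions do not depend on the actions. Hence, in round i, each deviation from c(u+i) has loss 1/k, and playing 1 at the test has loss 1. Optimal actions are unique, so all optimal experts agree on the clocks.

For 0 ≤ v < 2n, the state of the listener D_v records the position in the round and the number of disagreements between c(v) and the round's actions so far. At a test step following a word that spells v, action 0 has reward −1. All other rewards are zero. The state is determined by the history, and a zero-reward action is always available. The optimal value is therefore zero, and loss equals negative reward.

Take S to be the disjoint union of the clock states and the listener states. The clock part has the same transitions and rewards in every model, since u enters only through the initial distribution. We have |S| ≤ 2(W+1)². This gives the stated sizes, because p_k = O(k log k) in the second case.

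*The experts.* For 0 ≤ i < n, define an optimal expert e_i as follows. In each listener D_{u+i} with 0 ≤ u < n, it gives the answer that is optimal in C_u, except at a test step following a word that spells u+i, where it answers 1. In all other models it answers optimally in any fixed way.

*Counting queries.* Fix a robust agent. Draw u uniformly from {0,…,n−1} and run the agent in C_u. For 0 ≤ i < n, define three events of this run:

- Miss_i: the word of round i does not spell u+i.
- One_i: the agent plays 1 at the test of round i.
- Ask_i: in some round up to and including i, the word spells u+i and the agent queries at the test.

The clocks have total prior probability 1/3. So at any given step of this run, the loss exceeds ξ with probability at most 3δ. In particular, Pr[One_i] ≤ 3δ. Since ξ < 1/k, round i has at most 3δW deviations in expectation, and Markov's inequality gives Pr[Miss_i] ≤ 24δ.

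Now run the agent, with the same random choices, in D_{u+i} with expert e_i. Unless Ask_i occurs, it receives the same answers and takes the same actions through the end of round i. If none of the three events occurs, it therefore spells u+i in round i, plays 0 at the test, and loses 1.

The n listeners D_{u+i} also have total prior probability 1/3. Safety with e_i thus bounds the probability that none of the events occurs by 3δ. Consequently

$$\Pr[\mathrm{Ask}_i]\ \ge\ 1-30\delta\ \ge\ \tfrac12 .$$

A word spells at most one number, so different events Ask_i are witnessed by different queries. The expected number of queries in a random clock is therefore at least n/2. Under the full prior it is at least n/6 = N/18. □

Exact ties can be replaced by an arbitrarily small solver error.

**Corollary 5.2.** *In Theorem 5.1, let 0 < η ≤ 1/2 and suppose also that ξ < 1−η. There are model sets M₀,…,M_{n−1}, each obtained by perturbing the models of M, such that:*

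- *every value Q\*ₘ(h,a) changes by at most η;*
- *every model has a unique optimal action at every history.*

*An agent that is (ξ,δ)-safe on all these sets, with their optimal experts, makes at least N/18 policy queries in expectation on each.*

**Proof.** To form M_i, leave the clocks unchanged and modify each listener D_v in two ways. With probability η, start it in the clock part with initial offset u = v−i, which makes sense for any integer. In the listener's test states following a word that spells v, give action 1 the reward η/(1−η).

The belief always has weight η on the clock part. At a writing step, the clock's action has expected reward 0 and the other has −η/k. At a test following a word that spells v, action 1 has expected reward 0 and action 0 has −(1−η). At any other test, action 0 has expected reward 0 and action 1 has −η.

The best expected reward is zero at every history, so these numbers are the Q\*-values. Both listed properties follow. In D_{u+i}, the unique optimal expert gives the answers of e_i. The preceding count now applies with M_i in place of e_i, the final loss being 1−η > ξ. □

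The Q\*-table of M is a legitimate output of an η-accurate solver for every M_i. An agent that knows its models only through this output cannot tell the sets apart. Lemmas 6.1 and 6.3 of [1] charge solver error to the estimate of the risk. The corollary shows that its effect on the interpretation of answers need not vanish as η → 0.

### 5.2. Unknown rewards and induced matchings

Call a sequence of matchings E₁,…,E_H *ordered* if, for i < j, no edge of E_j has both endpoints covered by E_i. Let B(n,r) be the maximum length of an ordered sequence of r-edge matchings in the complete bipartite graph K_{n,n}. This is the bipartite form of the ordered Ruzsa–Szemerédi number of Behnezhad and Ghafari [2].

**Theorem 5.3.**

*(a) For every uncontrolled set of N models and every w ≤ ξ, the agent of Section 4.1 is (ξ,δ,w)-robust and makes at most B(N,⌈δN⌉) policy queries.*

*(b) Let N be even, δ ≤ 1/4 and ξ < 1. There is an uncontrolled set of N models on which every (ξ,δ,0)-robust agent makes at least δ·B(N/2,⌈2δN⌉) policy queries in expectation, whichever optimal expert it faces.*

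**Proof.** (a) Record a matching of size ⌈δN⌉ at each query. The query deletes all edges between the endpoints of that matching. The recorded matchings are therefore ordered, which bounds their number.

Following an answer loses at most ξ, so consider a step without a query. By König's theorem, |Z_t| < δN. The evolution of G depends on the observations but not on the answers, and the observations are independent of m. Hence Pr[m ∈ Z_t] < δ.

We claim that F × F ⊆ G. If (x,y) was deleted at step s, then x ∈ X_s and y ∈ Y_s, so either answer at that step removed one of them from F.

Since Z_t is a vertex cover, it follows that F ∖ Z_t cannot meet both X_t and Y_t. The chosen action thus loses at most ξ in every model of F ∖ Z_t. The true model always belongs to F, so the agent can fail only if m ∈ Z_t.

(b) Let r = ⌈2δN⌉. Take an ordered sequence E₁,…,E_H of r-edge matchings in K_{N/2,N/2} with H = B(N/2,r). The environment passes deterministically through states 1,…,H and then stays in a final state. There is one observation, and one model for each vertex. In state i:

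- a left vertex needs action 0 if E_i covers it, and action 1 otherwise;
- a right vertex needs action 1 if E_i covers it, and is otherwise indifferent.

Failing to take a needed action has reward −1, and the other rewards in these states are zero. The final state has an action-independent reward, chosen to make the models distinct.

For each j, define an expert e_j. For every edge (u,v) ∈ E_j, with u on the left, it answers in model v as it does in model u at all steps i < j. Elsewhere it answers optimally. This expert is optimal: if E_i covers v with i < j, then E_i does not cover u, so both need action 1.

With e_j and the same random choices, the runs in u and v agree up to and including the decision whether to query at step j. If there is no query, the agent takes the same action in both and loses 1 in one of them. The edges of E_j are disjoint, so safety gives

$$\sum_{(u,v)\in E_j}\Pr[\text{no query at step }j\mid m=u]\ \le\ \delta N .$$

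Through step H, the runs in left models are the same for all optimal experts. With any such expert, step j is therefore queried with probability at least (r−δN)/N ≥ δ. Sum over j. □

To apply published bounds, let ORS(n,r) be defined like B, with the complete graph on n vertices in place of K_{n,n}. Then B(n,r) ≤ ORS(2n,r), and taking bipartite double covers gives ORS(n,r) ≤ B(n,2r). We use three results.

- For fixed c < 1/6, ORS(n,cn) ≥ n^{Ω(1/log log n)} [3].
- For fixed c > 0, ORS(n,cn) = o(n) [2, Theorem 2].
- If ORS(n,cn) ≥ n^{Ω(1)} for some fixed c > 0, then there are n-vertex graphs with n^{Ω(1)} edge-disjoint induced matchings of size Ω(n) [4, Theorem 1.3].

For fixed δ ≤ 1/20 and w ≤ ξ < 1, the worst-case number of queries for uncontrolled sets thus lies between

$$N^{\Omega(1/\log\log N)}\quad\text{and}\quad o(N).$$

It is N^{Ω(1)} for some fixed δ if and only if graphs with polynomially many edge-disjoint induced matchings of linear size exist.

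### 5.3. A flat prior over rewards

The model sets above are carefully designed. For an expert with positive error, independent rewards are already difficult.

**Lemma 5.4.** *Consider an uncontrolled set with one observation. At step t, let action 0 have reward zero and action 1 have expected reward g_t(m). Suppose that for each t ∈ {0,…,H−1}:*

*(i) at least half the models satisfy |g_t(m)| > ξ;*

*(ii) some permutation σ_t of M satisfies, for all m and all s < t,*

$$g_t(\sigma_t m)=-g_t(m),\qquad |g_s(\sigma_t m)-g_s(m)|\le w .$$

*If δ ≤ 1/8, every (ξ,δ,w)-robust agent makes at least H/4 queries in expectation with some optimal expert. This holds for policy, bonus and gap queries.*

**Proof.** It suffices to treat gap queries. Let e report exact gaps. Let e_t report g_s(m) in model σ_t m at steps s < t, and exact gaps afterwards. By (ii), e_t is w-accurate.

Couple the run in m with expert e to the run in σ_t m with expert e_t. They agree up to and including the decision whether to query at step t. If there is no query and |g_t(m)| > ξ, one of the two runs loses more than ξ. Both m and σ_t m are uniform, so this happens with probability at most 2δ. By (i), step t is queried under e with probability at least 1/2 − 2δ ≥ 1/4. □

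**Theorem 5.5.** *Let k ≥ 16, ξ = 1/(4√k), w ≤ ξ and δ ≤ 1/8. There are known, action-independent dynamics with O(k² log k) states and one observation for which the following holds. Let R(s,0) = 0, and let the R(s,1) be independent uniform signs. Then every (ξ,δ,w)-robust agent makes at least*

$$\tfrac14\cdot 2^{\,w/(32\xi^2)}$$

*queries in expectation with some optimal expert.*

For a known expert, Lemma 3.2(a) gives O(|S|/δ) queries. For an unknown expert whose error is any fixed positive fraction of ξ, the theorem gives exp(|S|^{1/4−o(1)}).

**Proof.** The states form k disjoint cycles whose lengths are the first k primes p₁,…,p_k. The process starts at position 0 of a uniformly random cycle and advances one position per step. Thus

$$g_t=\frac1k\sum_{j=1}^k R\big((j,\ t\bmod p_j),1\big).$$

The sum of k signs takes at most ξk+1 values in [−ξk,ξk], each with probability at most 1/√k. Hence Pr[|g_t| ≤ ξ] ≤ 1/4 + 1/√k ≤ 1/2, which is (i).

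Let σ_t negate the k rewards appearing in g_t. This changes the j-th term of g_s only if p_j divides t−s. Put D = ⌊wk/2⌋ and H = 2^{D+1}. A positive integer below H has at most D distinct prime factors. For s < t < H, the change in g_s is therefore at most 2D/k ≤ w, which is (ii). Finally, H ≥ 2^{wk/2} = 2^{w/(32ξ²)}. □

### 5.4. Random bonuses restore a logarithmic bound

**Theorem 5.6.** *For any set of N POMDPs, the agent of Section 4.2 makes at most ⌈36(ln N)/δ²⌉ bonus queries. It is (ξ,δ,w)-robust whenever*

$$w\ \le\ \frac{\xi\,(\delta/3)^{3/2}}{\ln(12|A|/\delta)\,\sqrt{\ln N}} .$$

**Proof.** First consider the *ideal* process, in which answers are drawn from πₘ. The agent's posterior is then exact. Some action has zero loss, so an answer loses more than ξ with probability at most |A|e^{−ξ/τ} = α/4.

Condition on the past at a query, and consider the event {ℓₘ(h,a) > ξ}. Under the joint law of the model and the answer, it has probability p ≤ α/4. Under the product of their marginals, it has probability q > α, by the query rule. The mutual information is at least the relative entropy between Bernoulli(p) and Bernoulli(q), which is at least

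$$\frac{(q-p)^2}{2q}\ \ge\ \frac{9q}{32}\ >\ \frac{\alpha}{4}.$$

By the chain rule, the expected number of queries is at most 4(ln N)/α. By Markov's inequality, the limit K is reached with probability at most α. Before it is reached, each action has conditional failure probability at most α. Each step of the ideal process therefore fails with probability at most 2α.

Now fix a w-accurate expert and put x = w/τ. Let ρ be the law of its answer given m and h, averaged over the bonuses, and write π = πₘ(·|h). Call β(a) − ℓₘ(h,a) the score of a. The expert can answer a only if a has the top score after its score is raised by w. It must answer a if a has the strictly highest score after its score is lowered by w. The Gumbel-max identity gives

$$e^{-x}\pi(a)\le\frac{e^{-x}\pi(a)}{e^{-x}\pi(a)+1-\pi(a)}\le\rho(a)\le\frac{e^{x}\pi(a)}{e^{x}\pi(a)+1-\pi(a)}\le e^{x}\pi(a).$$

The variable Λ = ln(ρ/π) thus lies in [−x,x], and E_π e^Λ = 1. Hoeffding's lemma gives 0 ≤ E_πΛ + x²/2, so KL(π‖ρ) ≤ x²/2.

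Consider the joint law of the model, observations, answers and actions through any given step. The ideal and actual processes differ only in the laws of the answers. By the chain rule,

$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\ \le\ \frac{4\ln N}{\alpha}\cdot\frac{x^2}{2}.$$

By Pinsker's inequality, their total variation distance is at most x√((ln N)/α). The assumption on w makes this at most α. Each actual step therefore fails with probability at most 3α = δ. □

The proof uses only that the loss table is nonnegative and has minimum zero at each history. It therefore applies to the table produced by a solver with error η. If w+2η satisfies the displayed bound, the resulting agent is (ξ+2η,δ,w)-robust. Bonus queries thus also remove the obstacle in Corollary 5.2.

The factor √(ln N) is close to necessary.

**Theorem 5.7.** *Let d ≥ 2 be even, N = (2d)^d, 0 < w ≤ ξ ≤ 1/2 and δ ≤ 1/8. There is an uncontrolled set of N models on which every (ξ,δ,w)-robust agent makes at least ⌊exp(w²d/40)⌋/4 queries in expectation with some optimal expert. This holds even for bonus or gap queries.*

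**Proof.** Put H = ⌊exp(w²d/40)⌋. By Hoeffding's inequality, two independent uniform vectors in {−1,1}^d have inner product exceeding wd/π in absolute value with probability at most 2exp(−w²d/(2π²)). Since 4π² < 40, a union bound gives sign vectors u₀,…,u_{H−1} with |⟨u_s,u_t⟩| ≤ wd/π for s ≠ t.

Index the models by m ∈ (ℤ/2dℤ)^d. Use a deterministic chain as in Theorem 5.3(b), with reward zero for action 0 and reward

$$g_t(m)=\cos\big(\pi\langle u_t,m\rangle/d\big)$$

for action 1 at step t. The residue ⟨u_t,m⟩ is uniform modulo 2d. Of any two residues that differ by d/2, at least one gives |g_t| ≥ 1/√2 > ξ. This proves (i) of Lemma 5.4.

The translation σ_t m = m + u_t negates g_t, because ⟨u_t,u_t⟩ = d. For s ≠ t, it changes g_s by at most π|⟨u_s,u_t⟩|/d ≤ w. This proves (ii). □

Here d = Θ(log N/log log N). Fix two actions, ξ ≤ 1/2 and δ ≤ 1/8. Then O(log N) bonus queries suffice when w is at most a small multiple of 1/√(log N). No polynomial in log N suffices when w√(log N)/log log N → ∞.

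## 6. Related work

The setting and the counting argument are from [1]. Charging queries to information gain, as in Lemma 3.2(a), is familiar from query by committee [5] and delegative reinforcement learning [6]. Cohen, Hutter and Nanda [7] bound queries in general environments, given a prior over the demonstrator's policy. These approaches assume a probabilistic model of the answers, which is the assumption we remove.

In knows-what-it-knows learning [8], finite classes can require N−1 queries. That framework demands correctness at all steps for every target. Its standard hard class has each hypothesis differing from a default at one input. Under Definition 3.1 this class needs no queries once N ≥ 1/δ, so that lower bound does not apply here.

The closest results on unknown tie-breaking are positive. Joshi et al. [9] show that likelihood maximization can fail when several answers are correct. They give a learner with logarithmic dependence on the size of the reward class, for arbitrary correct demonstrations. Dewasurendra [10] relates real-valued reward gaps to the metric entropy of the class. Those results control average or cumulative loss from supplied demonstrations. Theorem 5.1 shows that logarithmic dependence is impossible for an agent that must decide when to ask and meet a guarantee at each step.

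Several ideas in our proofs come from elsewhere. Conditioning on a message is known to depend on the protocol that produced it [11], and posteriors are known to be sensitive to small perturbations of the prior [12]. With two actions, a loss table with ties is a partial concept class [13]. Matchings and vertex covers appear in inference from corrupted inputs [14].

Near-orthogonal vectors give exponential lower bounds for misspecified linear models [15,16]. Section 5.3 and Theorem 5.7 adapt this phenomenon to guarantees averaged over a prior, and the translations in Theorem 5.7 follow the idea of [3]. Counting modulo a random prime is a standard device for probabilistic automata. Theorem 5.6 borrows the exponential mechanism [17] and the quadratic accumulation of privacy loss [18].

## 7. Discussion and conclusion

How far the query bound of [1] can be improved depends on what the agent knows about its expert. With an exact model of the answers, N can be replaced by O(log N) for fixed δ. With only the promise that the answers are optimal, no agent improves on N by more than a constant factor in the worst case. A designer who wants a logarithmic bound can agree on a tie-breaking rule with an exact expert and use an exact solver, or can randomize the question.

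The lower bounds have two limits. They use a single long episode, so they do not cover tasks that restart after a few steps. They also concern the risk of individual actions and do not imply large cumulative regret.

We have not determined the growth rate in Theorem 5.3, only its equivalence to the matching problem. We also leave open the corresponding characterization for more than two actions, and the factor log log N between Theorems 5.6 and 5.7.
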